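\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Search}{\textsc{Search}}
\newcommand{\done}{\hfill$\Box$\bigskip}

\allowdisplaybreaks
\title{Optimal Inapproximability of Cluster-wise Linear Regression\\ with Two Exact Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized cluster-wise linear regression (CLR) divides $I$ entities into clusters and fits one least squares model with $J$ predictors to each cluster. Park, Jiang, Klabjan, and Williams proved that it is NP-hard with two clusters. We prove that it remains hard when two clusters fit the data exactly, the algorithm may use far more clusters, and only a vanishing share of the sum of squared responses has to be explained. For every constant $C$, this task is NP-hard with $J^C$ clusters. For every $\varepsilon>0$, it has no polynomial time algorithm with $I^{1-\varepsilon}$ clusters unless $\mathrm{NP}=\mathrm{ZPP}$. The latter exponent is optimal. Both results hold for ordinary CLR, with one observation per entity, and also for generalized CLR with all data in $\{-2,\dots,2\}$. The strongest earlier bound we know of follows from hypergraph coloring and excludes a subpolynomial number of clusters. Our main tool is a gap amplification step that cubes the soundness error, only squares the bound on the dimension, and preserves the exact two-cluster fit.
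\end{abstract}

\section{Introduction}

Data sets in marketing and engineering often mix several populations, each of which follows its own linear model. Cluster-wise linear regression (CLR) looks for the populations and the models at the same time. Park \textit{et al.} \cite{Park} introduced generalized CLR, in which an entity carries several observations that have to stay in one cluster. In their application an entity is a retail product, and its observations are weekly sales. Their main theorem states that the problem is NP-hard with two clusters when the number of predictors is part of the input.

Consider an analyst who knows that two regression models describe all entities without error. NP-hardness says that these two models may be difficult to find. However, the analyst could accept ten or a thousand clusters, and could also accept a mediocre fit. With $I$ entities, a perfect fit is always available by putting each entity into its own cluster. It is natural to ask how many clusters an efficient algorithm needs before it can explain any noticeable part of the responses.

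We show that, in the worst case, the answer is $I^{1-o(1)}$. Our reduction produces instances of two kinds. In the first kind, two clusters of equal size have zero error. In the second kind, every cluster performs almost as badly as the model that always predicts zero.

We establish the following results.
\begin{enumerate}[noitemsep]
\item Given an exact two-cluster fit, it is NP-hard to obtain even a weak fit with any fixed polynomial number of clusters in the number $J$ of predictors.
\item Under randomized reductions, the same holds for $I^{1-\varepsilon}$ clusters, for every $\varepsilon>0$.
\item Both statements hold with one observation per entity. With several observations per entity, they hold for integer data of absolute value at most two.
\item The same gaps hold for the pricing problem of the column generation algorithm in \cite{Park}.
\end{enumerate}

Section \ref{sec:form} formulates the problems and states the theorems. Section \ref{sec:alg} describes the reduction, and Section \ref{sec:concl} concludes. All proofs are in Appendix \ref{app}. We first review related work.

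\subsection{Literature Review}

Park \textit{et al.} \cite{Park} derive their theorem from the NP-hardness of minimum sum-of-squares clustering (MSSC) with two clusters, due to Aloise \textit{et al.} \cite{Aloise}. Bai \textit{et al.} \cite{Bai} recently showed that this special case is also W[1]-hard in the dimension. For one observation per entity, it is NP-hard to decide whether two models fit exactly; see Amaldi and Mattavelli \cite{Amaldi}, Yi \textit{et al.} \cite{Yi}, and Lauer \cite{Lauer}, and see Bentert \textit{et al.} \cite{Bentert} for covering points by two hyperplanes. The exact-fit results exclude every multiplicative approximation of the error with two clusters. They do not address algorithms that use additional clusters.

The closest results on additional clusters come from coloring. Let the entities be the vertices of a hypergraph. For each edge with $r$ vertices, create $r-1$ new coefficients, let $r-1$ of the vertices each require one of them to be zero, and let the last vertex require their sum to be one. The clusters with zero error are then exactly the independent sets. Hence Guruswami \textit{et al.} \cite{GHS} and Dinur \textit{et al.} \cite{DRS} imply NP-hardness of generalized CLR with any constant number of clusters when two suffice. Khot and Saket \cite{KS} imply hardness with $2^{(\log I)^c}$ clusters, for a constant $0<c<1$, unless NP has quasi-polynomial time algorithms. Bhangale \textit{et al.} \cite{Bhangale} give a recent polylogarithmic bound for 3-uniform hypergraphs. Zuckerman \cite{Zuckerman} gives a gap of $I^{1-\varepsilon}$ for graphs, but the good instances there are only guaranteed to have $I^{\varepsilon}$ clusters. We know of no earlier polynomial lower bound when the good instances have two clusters.

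Another line of work concerns a single model that fits as many equations as possible. Feige and Reichman \cite{FR} prove a nearly linear inapproximability factor under randomized reductions. Guruswami and Raghavendra \cite{GR} show that almost satisfiable systems are hard to tell from systems in which only a small constant fraction can be satisfied. Neither result guarantees that two models together fit all equations.

Several ideas in our proof are borrowed. We start from the label cover theorem of Dinur and Steurer \cite{DS}, which builds on Moshkovitz and Raz \cite{MR}. Linear functionals that annihilate low degree multiples of polynomial equations are the designs of Nullstellensatz proof complexity \cite{Buss}. Power sums, together with determinants that vanish on sparse tables, drive the 2026 polynomial-factor hardness results for lattice problems, such as OpenAI's reduction for the closest vector problem and the work of Hair and Sahai \cite{HS}. Section \ref{sec:enc} uses this idea over the reals. Our amplification gadget is the function of Ambainis \cite{Ambainis}, whose gap between degree and minimum certificate size was exploited by O'Donnell \textit{et al.} \cite{ODonnell}. Expander walks, Kronecker substitution, small-bias spaces, and random sparsification are standard. The main new step is Lemma \ref{lem:amp}, which shows that the iterated gadget amplifies soundness against arbitrary linear functionals.

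\section{Problem Formulations}\label{sec:form}

\subsection{Gap Formulation}

We use the notation of \cite{Park} and write $[g]=\{1,\dots,g\}$. Entity $i\in[I]$ has $L$ observations, and observation $l$ consists of a response $y_{il}$ and predictors $x_{i1l},\dots,x_{iJl}$. The cost of a cluster $S\subseteq[I]$ is
\[
c_S=\min_{\bb\in\mathbb{R}^J}\ \sum_{i\in S}\sum_{l=1}^L\Big(y_{il}-\sum_{j=1}^J\beta_jx_{ijl}\Big)^2 .
\]
Generalized CLR asks for a partition of $[I]$ into $K$ clusters, each of size at least $n$, with the smallest total cost. We call this total the sum of squared errors (SSE).

We work with instances in which $\sum_l y_{il}^2=1$ for every entity. The choice $\bb=\mathbf 0$ then shows that $c_S\le|S|$, and that every partition has SSE at most $I$. For a bound $B$, which may depend on $I$ and $J$, the problem Gap-CLR$(B)$ is the following.

\medskip
\noindent\emph{Instance}: Integer data with $\sum_l y_{il}^2=1$ for all $i$, where $I$ is even and $I>2J+2$.\\
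\emph{Question}: Given that one of the following cases holds, which one is it?
\begin{itemize}[noitemsep,leftmargin=4em]
\item[(Yes)] There is a partition $(C_1,C_2)$ of $[I]$ with $|C_1|=|C_2|$ and $c_{C_1}=c_{C_2}=0$.
\item[(No)] Every $S\subseteq[I]$ satisfies $c_S\ge|S|-B$.
\end{itemize}
The partition in the Yes case is feasible for every $n\le I/2$, and $n=I/2$ meets the requirement $Ln>J+1$ of \cite{Park}. In the No case, every partition into $K$ clusters has SSE at least $I-KB$, whatever the cluster sizes are.

\begin{theorem}\label{thm:main}
Fix constants $C\ge1$ and $0<\varepsilon<1$.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item Gap-CLR$(I/J^C)$ is NP-hard under deterministic polynomial time many-one reductions.
\item There is a randomized polynomial time reduction from 3SAT to Gap-CLR$(I^{\varepsilon})$. It always maps a satisfiable formula to a Yes instance, and it maps an unsatisfiable formula to a No instance with probability at least $3/4$.
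\end{enumerate}
Both statements hold for instances with $L=1$. Both also hold for instances with $L$ unrestricted and all data in $\{-2,-1,0,1,2\}$.
\end{theorem}

The proof is in Appendix \ref{app:main}. In terms of algorithms, the theorem reads as follows.

\begin{corollary}\label{cor}
Fix $C\ge1$ and $0<\varepsilon<1$, and consider inputs from either class of Theorem \ref{thm:main} that are promised to be Yes instances.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm always finds a partition into at most $J^C$ clusters with SSE below $(1-1/J)I$.
\item Unless $\mathrm{NP}=\mathrm{ZPP}$, no polynomial time algorithm always finds a partition into at most $I^{1-\varepsilon}$ clusters with SSE below $(1-I^{-\varepsilon/2})I$.
\end{enumerate}
This holds even if the algorithm may ignore the minimum size constraints.
\end{corollary}

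The exponent in (b) cannot be raised to one, because $I$ singleton clusters have zero SSE on a Yes instance.

Note that a free intercept in each cluster does not remove the hardness. Replace every observation $(\bx,y)$ by the two observations $(\bx,y)$ and $(-\bx,-y)$. Since $(r-b)^2+(-r-b)^2=2r^2+2b^2$, the best intercept $b$ is zero and all costs double. The responses now have mean zero. The two cases thus become $R^2=1$ with two clusters, and $R^2\le KB/I$ with any $K$ clusters, where $R^2$ is the usual coefficient of determination.

\subsection{The Pricing Problem}

Given numbers $\pi_1,\dots,\pi_I$, the pricing problem of \cite{Park}, written as a maximization, is
\begin{equation}\label{eq:pricing}
\max_{|S|\ge n}\ \sum_{i\in S}\pi_i-c_S .
\end{equation}
Theorem 2 of \cite{Park} concerns its exact solution. Theorem \ref{thm:main} gives an approximation version.

\begin{theorem}\label{thm:pricing}
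For either class of instances in Theorem \ref{thm:main} and $n=I/2$, it is NP-hard to decide whether \eqref{eq:pricing} is positive when all $\pi_i=1/2$. When all $\pi_i=1$, the value \eqref{eq:pricing} is nonnegative. It cannot be approximated in polynomial time within $J^C$ for any constant $C$ unless $\mathrm{P}=\mathrm{NP}$, or within $I^{1-\varepsilon}$ for any constant $\varepsilon\in(0,1)$ unless $\mathrm{NP}=\mathrm{ZPP}$.
\end{theorem}

The proofs of Corollary \ref{cor} and Theorem \ref{thm:pricing} are in Appendix \ref{app:cor}.

\section{Reduction Algorithms}\label{sec:alg}

Algorithm \ref{alg:red} outlines the reduction. Its input is a 3SAT formula of size $N$, and it has a constant integer parameter $h\ge2$. The number of predictors will be $N^{O(2^h)}$, while in the No case a model will fit only about an $N^{-3^h}$ fraction of the entities. Theorem \ref{thm:main} follows by taking $h$ large.

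\begin{algorithm}[ht]
\caption{Reduction$(h)$}\label{alg:red}
\begin{algorithmic}[1]
\STATE Encode the formula by linear and quadratic polynomials (Section \ref{sec:enc})
\STATE Build pairs of complementary tests from a tree of height $h$ (Section \ref{sec:tests})
\STATE Turn the tests into a list of vectors, and sample from it for part (b) (Section \ref{sec:gen})
\STATE Turn each vector into an entity (Section \ref{sec:gen})
\end{algorithmic}
\end{algorithm}

By padding, we assume that $N$ is sufficiently large in terms of $h$. We set
\[
\lambda=\lceil\log_2N\rceil,\qquad s=\lambda^2 .
\]
Constants hidden in $O(\cdot)$ are absolute in Section \ref{sec:enc}. From Section \ref{sec:tests} on, they may depend on $h$.

\subsection{Polynomial Encoding}\label{sec:enc}

A label cover instance consists of a bipartite multigraph $(V,E)$, a label set $[H]$, and a partial map $\psi_e$ from $[H]$ to $[H]$ for each edge $e=(u,v)$. A labeling $f:V\to[H]$ satisfies $e$ if $\psi_e(f(u))=f(v)$. We use three known results.
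\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item A 3SAT formula of size $N$ can be mapped in polynomial time to a label cover instance with $|V|,|E|,H\le N^{O(1)}$ as follows. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $\lambda^{-5}$ fraction of the edges. This is the reduction behind \cite[Corollary 1.4]{DS}, which allows any fixed power of the logarithm. Edge weights, if present, are replaced by parallel edges in the usual way.
\item On every square number of vertices there is an explicit 8-regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $5\sqrt2/8<1$ \cite[Theorem 8.2]{HLW}. In a regular multigraph with eigenvalue bound $\alpha$, a random walk of $t$ steps from a uniform start stays in a given set of density $\alpha'$ with probability at most $(\alpha+\alpha')^t$ \cite[Theorem 3.6]{HLW}.
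\item For a finite set $\Sigma$ and an integer $\rho$, one can construct in time polynomial in $|\Sigma|$ and $2^\rho$ a multiset of functions $\chi:\Sigma\to\{\pm1\}$ over which every nonempty product of distinct coordinates has mean at most $2^{-\rho}$ in absolute value \cite{NN}. By Fourier inversion, every sign pattern on $\rho$ distinct coordinates then has probability at most $2\cdot2^{-\rho}$.
\end{enumerate}

\subsubsection*{Queries and answers}

Apply (F1), and replace each edge by $|E|$ copies so that the number of edges becomes a square. A power of the graph in (F2) is a regular multigraph with vertex set $E$, degree $\lambda^{O(1)}$, and eigenvalue bound $1/\lambda$. Let $k$ be the least integer with $(\lambda/2)^{k-1}\ge2N$. Then $\lambda^k=N^{O(1)}$. Hence the multiset $\Gamma$ of all walks with $k-1$ steps has size $N^{O(1)}$. A walk $\gamma\in\Gamma$ visits $k$ label cover edges, and we list their endpoints as $v_1(\gamma),\dots,v_{2k}(\gamma)$.

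Let $\Delta=s^2$, and choose a prime $q$ between $2N\Delta^{2k}$ and $4N\Delta^{2k}$. For $\tau\in\{0,\dots,q-1\}$, define the integer vector
\[
\bt_\tau=\big(\tau^{\Delta^{j-1}}\bmod q\big)_{j\in[2k]}\in\{0,\dots,q-1\}^{2k}.
\]
A \emph{query} is a pair $t=(\gamma,\tau)$. An \emph{answer} is an element of $\Sigma=\{0,1,\dots,2kqH\}$. A labeling $f$ answers $t$ by the integer $\sum_j\theta_{\tau j}f(v_j(\gamma))$.

\subsubsection*{Variables and axioms}

We introduce the following variables: $U_{v,a}$ for each vertex $v$ and label $a$; $P_{t,\sigma}$ for each query $t$ and answer $\sigma$; $M_{\gamma,\alpha}$ for each walk $\gamma$ and each $\alpha\in\mathbb{Z}_{\ge0}^{2k}$ with $\sum_j\alpha_j\le s$; and one more variable $Z$. For a polynomial $g$ of degree at most $s$ in $\mathbf X=(X_1,\dots,X_{2k})$, let $\mu_\gamma(g)$ be the linear form obtained by replacing each monomial $\mathbf X^\alpha$ by $M_{\gamma,\alpha}$. The \emph{axioms} are the polynomials
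\begin{align}
&\textstyle\sum_aU_{v,a}-1,\qquad U_{v,a}U_{v,a'}-\mathbf 1[a=a']\,U_{v,a},\label{ax:U}\\
&\textstyle\sum_\sigma P_{t,\sigma}-1,\qquad P_{t,\sigma}P_{t,\sigma'}-\mathbf 1[\sigma=\sigma']\,P_{t,\sigma},\label{ax:P}\\
&\textstyle U_{v,b}-\sum_{a:\psi_e(a)=b}U_{u,a}&&e=(u,v)\in E,\label{ax:proj}\\
&\textstyle\mu_\gamma(X_j^r)-\sum_aa^rU_{v_j(\gamma),a}&&0\le r\le s,\label{ax:mU}\\
&\textstyle\mu_\gamma\big((\bt_\tau\cdot\mathbf X)^r\big)-\sum_\sigma\sigma^rP_{(\gamma,\tau),\sigma}&&0\le r\le s,\label{ax:mP}
\end{align}
where all other indices take all possible values and $0^0=1$. The axioms can be written down in polynomial time, and their coefficients are integers with $O(\lambda^3)$ bits. The number of variables is at least $N$ and less than $N^{c_0}$ for an absolute constant $c_0\ge1$.

If $f$ satisfies all edges, then all axioms vanish at the following \emph{honest point}, for any value of $Z$. The variables $U$ and $P$ are the indicators of the labels and answers of $f$, and $M_{\gamma,\alpha}=\prod_jf(v_j(\gamma))^{\alpha_j}$.

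A vector of regression coefficients will act as a linear functional on polynomials, and it need not be the evaluation at any point. We call a real linear functional $\Phi$ on the polynomials of degree at most $D$ \emph{admissible} if it vanishes on every polynomial multiple of an axiom that has degree at most $D$. An answer $\sigma$ is \emph{live} for query $t$ under $\Phi$ if $\Phi(mP_{t,\sigma})\ne0$ for some monomial $m$ of degree at most one. Evaluation at an honest point has exactly one live answer per query. An unsatisfiable formula forces many.

\begin{lemma}\label{lem:base}
Suppose that the formula is unsatisfiable. Let $\Phi$ be admissible with $D=2$, and let $\Phi(1)\ne0$. Then all but at most a $1/N$ fraction of the queries have more than $s$ live answers.
\end{lemma}

\subsection{Gap Amplification}\label{sec:tests}

The function of Ambainis \cite{Ambainis} is, up to the order of its arguments,
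\[
A(a,a',b,b')=\tfrac12\,(ab+ab'+a'b-a'b').
\]
It maps $\{\pm1\}^4$ to $\{\pm1\}$, because it equals $ab$ when $b=b'$ and $a'b$ when $b=-b'$. Take a complete 4-ary tree of height $h$, and put $d=2^h$. The children of an inner node correspond to the four arguments of $A$. We call $\{a,a'\}$ and $\{b,b'\}$ the two \emph{sides}. For a leaf $\ell$, let $F_\ell=Y_\ell$ be a formal variable. For an inner node $v$, let $F_v=A(F_a,F_{a'},F_b,F_{b'})$. If $v$ has height $i$, then $F_v$ is multilinear, has degree $2^i$, and takes values $\pm1$ on $\pm1$ inputs. Let $F$ be the polynomial of the root.

Let $\mathcal X$ be the multiset in (F3) for $\rho=4^d3^h\lambda$. A \emph{seed} $\omega$ assigns a query $t_\ell$ and a function $\chi_\ell\in\mathcal X$ to every leaf $\ell$. There are $N^{O(1)}$ seeds, and in a uniformly random seed all of these choices are independent. For a polynomial $g$ in the variables $Y_\ell$, let $g^\omega$ be the result of the substitution
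\[
Y_\ell\ \longmapsto\ Y_\ell^\omega=\sum_{\sigma\in\Sigma}\chi_\ell(\sigma)P_{t_\ell,\sigma}.
\]
For $\eta\in\{\pm1\}$, the \emph{test} $\mathcal W(\omega,\eta)$ is the real vector space spanned by
\begin{itemize}[noitemsep]
\item all products of an axiom and a monomial that have degree at most $3d$, and
\item all polynomials $(F^\omega-\eta Z)\,m$, where $m$ is a monomial of degree at most $2d$.
\end{itemize}
At an honest point, $F^\omega$ equals $1$ or $-1$. Therefore every test vanishes at one of the two honest points with $Z=\pm1$. These two points will be the two regression models.

\begin{lemma}\label{lem:amp}
Suppose that the formula is unsatisfiable. Let $\Phi$ be any linear functional on the polynomials of degree at most $3d$ with $\Phi(1)\ne0$, and let $\eta\in\{\pm1\}$. Then $\Phi$ vanishes on $\mathcal W(\omega,\eta)$ for at most an $O(N^{-3^h})$ fraction of the seeds. The hidden constant depends only on $h$.
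\end{lemma}

\noindent\textbf{Example} The exponent $3^h$ is suggested by the following calculation. Fixing $a=a'=1$ leaves $A=b$, and fixing $a=b=1$ leaves $A=(1+a'+b'-a'b')/2$. In general, three arguments must be fixed to signs before $A$ becomes constant, and $3^h$ leaves must be fixed before $F$ does. Lemma \ref{lem:base} lets a leaf behave like a fixed sign with probability at most $1/N$. This is only motivation, since $\Phi$ can correlate the leaves and has no positivity. Appendix \ref{app:amp} handles arbitrary $\Phi$.

\subsection{Instance Generation}\label{sec:gen}

Let $J_0$ be the number of monomials of degree at most $3d$, so that
\begin{equation}\label{eq:J0}
N\le J_0\le N^{3c_02^h}.
\end{equation}
We identify a polynomial with its coefficient vector in $\mathbb{R}^{J_0}$, with the constant polynomial $1$ corresponding to the unit vector $\be_1$. Consider a list of vectors $\bw_1,\dots,\bw_I\in\mathbb{Z}^{J_0}$, with repetitions allowed. We call it \emph{splittable} if it can be divided into two halves of equal size, each of which is orthogonal to some vector with first coordinate one. We call it \emph{$B_0$-spanning} if every sublist with more than $B_0$ members has $\be_1$ in its linear span.

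For each test, select a basis $\mathbf u_1,\mathbf u_2,\dots$ from its listed generators, after multiplying them by $2^d$ to clear denominators. The \emph{full list} consists of the vectors
\[
\bw(\omega,\eta,\xi)=\sum_j\xi^{j-1}\mathbf u_j,\qquad \xi\in[J_0N^{3^h}],
\]
over all tests $\mathcal W(\omega,\eta)$. Its members form pairs $\{\bw(\omega,1,\xi),\bw(\omega,-1,\xi)\}$. The \emph{sampled list} consists of $N^{3^h-2}$ pairs drawn independently and uniformly at random.

\begin{lemma}\label{lem:list}
Both lists can be generated in polynomial time, and their entries have $O(J_0\lambda)$ bits. If the formula is satisfiable, both lists are splittable. Otherwise, the full list is $N^{1-3^h}I$-spanning, where $I$ is its length, and the sampled list is $O(J_0\lambda)$-spanning with probability at least $3/4$.
\end{lemma}

Finally, we turn a list $\bw_1,\dots,\bw_I$ into $I$ entities. Let $G_0$ be the least positive integer such that all entries are smaller than $2^{G_0}$ in absolute value, and put $R_0=J_0\cdot J_0!\cdot2^{G_0J_0}$.

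\medskip
\noindent\textbf{Type 1 (one observation).} Let $J=J_0$ and $\Lambda=12R_0I$. Entity $i$ has the single observation
\[
\bx_i=\be_1+\Lambda^i\bw_i,\qquad y_i=1 .
\]

\noindent\textbf{Type 2 (small entries).} Let $G=G_0+\lceil\log_2(R_0J_0)\rceil$. There are $J=J_0(2G+1)$ coefficients $\beta_{j,r}$, indexed by $j\in[J_0]$ and $-G\le r\le G$. Write $w_{ij}=\sum_{r=0}^{G_0-1}w_{ijr}2^r$ with $w_{ijr}\in\{-1,0,1\}$. We describe an observation by the linear equation that fits it exactly. Entity $i$ has one copy of the equation $\beta_{1,-G}=1$, and $16I^2$ copies of each of the equations
\begin{equation}\label{eq:type2}
\beta_{j,r+1}-2\beta_{j,r}=0\quad(j\in[J_0],\ -G\le r<G),\qquad\quad
\sum_{j=1}^{J_0}\sum_{r=0}^{G_0-1}w_{ijr}\beta_{j,r}=0 .
\end{equation}
Both types have polynomial encoding length and satisfy $\sum_ly_{il}^2=1$.

\begin{lemma}\label{lem:reg}
For both types, a splittable list gives a partition into two clusters of equal size and zero cost. A $B_0$-spanning list gives $c_S\ge|S|-(B_0+J_0+1)$ for every $S\subseteq[I]$.
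\end{lemma}

\section{Conclusions}\label{sec:concl}

We have determined the exponent of the number of clusters that a polynomial time algorithm needs on data with an exact two-cluster fit. Unless $\mathrm{NP}=\mathrm{ZPP}$, it equals one, even for ordinary CLR and even if a very weak fit is acceptable. A worst-case guarantee for a CLR heuristic therefore needs assumptions beyond the existence of a good clustering.

Two questions remain. Our bound of $I^{1-\varepsilon}$ uses random sampling, and we do not know whether it holds under $\mathrm{P}\ne\mathrm{NP}$ alone. Also, the instances of Type 1 have exponentially large predictors, and the exact models for Type 2 have exponentially large coefficients. The case in which both are polynomially bounded is not covered by our results.

\appendix
\section*{APPENDIX}
\section{Proof of Theorems}\label{app}

\subsection{Proof of Lemma \ref{lem:base}}

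We first show that a nonzero real polynomial in $2k$ variables, with degree below $\Delta$ in each variable, vanishes at $\bt_\tau$ for fewer than $\Delta^{2k}$ values of $\tau$. Take any $\Delta^{2k}$ distinct values of $\tau$, and form the square integer matrix $(\bt_\tau^\alpha)$ with columns indexed by $\alpha\in\{0,\dots,\Delta-1\}^{2k}$. Its entries are congruent to $\tau^{\sum_j\alpha_j\Delta^{j-1}}$ modulo $q$, and these exponents run through $0,\dots,\Delta^{2k}-1$. Modulo $q$ it is thus a nonsingular Vandermonde matrix. Its determinant is a nonzero integer, which proves the claim.

Define the support of a vertex $v$ as $\{a:\Phi(U_{v,a})\ne0\}$. It is nonempty by \eqref{ax:U}, because $\Phi(1)\neq0$. Call an edge \emph{narrow} if both endpoints have supports of size at most $s$. By \eqref{ax:proj}, for an edge $e=(u,v)$ and any $b$ in the support of $v$, some $a$ in the support of $u$ has $\psi_e(a)=b$. If every vertex independently picks a uniform label from its support, then each narrow edge is satisfied with probability at least $s^{-2}$. By (F1), the fraction of narrow edges is at most $s^2\lambda^{-5}=1/\lambda$. By (F2), the fraction of walks that visit only narrow edges is at most $(2/\lambda)^{k-1}\le1/(2N)$.

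Fix any other walk $\gamma$. Some vertex $v=v_j(\gamma)$ has distinct labels $a_0,\dots,a_s$ in its support. For $\bt\in\mathbb{R}^{2k}$, define
\[
Q(\bt)=\det\Big(\Phi\big(\mu_\gamma((\bt\cdot\mathbf X)^r)\,U_{v,a_i}\big)\Big)_{0\le r,i\le s}.
\]
This is a polynomial in $\bt$ of degree at most $s(s+1)/2<\Delta$. When $\bt$ is the $j$th unit vector, \eqref{ax:mU} and \eqref{ax:U} show that entry $(r,i)$ equals $a_i^r\,\Phi(U_{v,a_i})$. The matrix is then a Vandermonde matrix with nonzero column factors, so $Q$ is not the zero polynomial.

When $\bt=\bt_\tau$, \eqref{ax:mP} shows that entry $(r,i)$ equals
\[
\sum_\sigma\sigma^r\,\Phi\big(P_{(\gamma,\tau),\sigma}U_{v,a_i}\big).
\]
Each live answer contributes a matrix of rank at most one, and the other answers contribute zero. Hence $Q(\bt_\tau)=0$ whenever $(\gamma,\tau)$ has at most $s$ live answers. By the first paragraph, this happens for at most a $\Delta^{2k}/q\le1/(2N)$ fraction of the values $\tau$. Adding the two exceptional fractions gives $1/N$.
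\done

\subsection{Proof of Lemma \ref{lem:amp}}\label{app:amp}

If $\Phi$ is not admissible, it vanishes on no test. We therefore assume that $\Phi$ is admissible with $D=3d$. The plan is to find, for almost every seed, many equations of the test that depend nontrivially on disjoint sets of the random signs $\chi_\ell(\sigma)$.

By \eqref{ax:P}, the polynomials
\begin{equation}\label{eq:rules}
Y_\ell^\omega P_{t_\ell,\sigma}-\chi_\ell(\sigma)P_{t_\ell,\sigma}\qquad\text{and}\qquad(Y_\ell^\omega)^2-1
\end{equation}
are linear combinations of axioms. Let $v$ have height $i$. Repeatedly replacing $Y_\ell^2$ by $1$ turns $F_v^2-1$ into a multilinear polynomial that vanishes on all sign vectors, that is, into zero. So $F_v^2-1$ is a sum of multiples of the polynomials $Y_\ell^2-1$, each of degree at most $2^{i+1}$. It follows that
\begin{equation}\label{eq:square}
\Phi\big(g\,(F_v^\omega)^2\big)=\Phi(g)\qquad\text{whenever }\deg g+2^{i+1}\le3d .
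\end{equation}

For a set $T$ of leaves, let $\partial_T$ denote differentiation once with respect to each $Y_\ell$, $\ell\in T$. For $\bs\in\Sigma^T$, put $P_{T,\bs}=\prod_{\ell\in T}P_{t_\ell,\sigma_\ell}$.

We give each leaf $\ell$ an independent uniformly random ordering $\prec_\ell$ of $\Sigma$. The \emph{data} of a node are the triples $(t_\ell,\chi_\ell,\prec_\ell)$ of the leaves in its subtree. A polynomial $g$ is a \emph{legal input} for a node of height $i$ if $\deg g\le2d-2^{i+1}$ and $\Phi(g)\ne0$. Define $p_0=1/N$ and $p_i=6p_{i-1}^3$. The procedure in the next lemma is used only in the analysis.

\begin{lemma}\label{lem:search}
For each node $v$ of height $i$ and each legal input $g$, there is a procedure $\Search(v,g)$, whose outcome is determined by $g$ and the data of $v$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item It either fails or returns a triple $(T,\bs,w)$. Here $T$ is a nonempty set of leaves of the subtree of $v$, $\bs\in\Sigma^T$, and $w$ is a polynomial multiple of $P_{T,\bs}\,(\partial_TF_v)^\omega$ with $\deg w\le2^{i+1}$ and $\Phi(gw)\ne0$.
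\item Over the random data of $v$, it fails with probability at most $p_i$.
\item Fix a seed, a leaf $\ell$, and an answer $\sigma$. Over the random orderings, it returns a triple with $\ell\in T$ and $\sigma_\ell=\sigma$ with probability at most $4^i/s$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof:} We use induction on $i$. Let $v=\ell$ be a leaf. The functional $f\mapsto\Phi(gf)$ on polynomials of degree at most two is admissible and is nonzero at $1$. If $t_\ell$ has at most $s$ live answers under it, the procedure fails. Otherwise, let $\sigma$ be the first live answer in $\prec_\ell$. Let $m$ be the first monomial of degree at most one, in a fixed order, with $\Phi(gmP_{t_\ell,\sigma})\ne0$. The procedure returns $(\{\ell\},\sigma,mP_{t_\ell,\sigma})$. Property (i) holds because $\partial_{\{\ell\}}F_\ell=1$. Property (ii) is Lemma \ref{lem:base}. Property (iii) holds because $\sigma$ is uniform among more than $s$ answers.

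Now let $v$ have children $a,a',b,b'$. Define
\[
D_a=\tfrac12(F_b^\omega+F_{b'}^\omega),\quad D_{a'}=\tfrac12(F_b^\omega-F_{b'}^\omega),\quad
D_b=\tfrac12(F_a^\omega+F_{a'}^\omega),\quad D_{b'}=\tfrac12(F_a^\omega-F_{a'}^\omega).
\]
These are the four partial derivatives of $A$. Each $D_y$ has degree at most $2^{i-1}$ and depends only on the data of the side opposite to $y$. We have $D_a^2+D_{a'}^2=\frac12\big((F_b^\omega)^2+(F_{b'}^\omega)^2\big)$, and symmetrically for the other side. By \eqref{eq:square}, each side $\{y,y'\}$ satisfies
\begin{equation}\label{eq:active}
\Phi(gD_y^2)+\Phi(gD_{y'}^2)=\Phi(g)\ne0 .
\end{equation}
The procedure makes all of the calls in Steps 1--3.
\begin{itemize}
\item[] \textbf{Step 1} For each child $x$, call $\Search(x,g)$. If it succeeds, denote its output by $(T_x,\bs_x,w_x)$.
\item[] \textbf{Step 2} For each child $x$ that succeeded in Step 1 and each child $y$ on the opposite side, call $\Search(y,gw_x)$. An output $(T',\bs',w')$ yields the candidate $(T_x\cup T',(\bs_x,\bs'),w_xw')$.
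\item[] \textbf{Step 3} For each child $y$ with $\Phi(gD_y^2)\ne0$, call $\Search(y,gD_y^2)$. An output $(T',\bs',w')$ yields the candidate $(T',\bs',D_y^2w')$.
\item[] \textbf{Step 4} Return the first candidate, in a fixed order of the calls. Fail if there is none.
\end{itemize}

\emph{Property (i).} The polynomials $w_x$ and $D_y^2$ have degree at most $2^i$. Thus every input has degree at most $2d-2^i$ and is legal for a child. Every candidate $(T,\bs,w)$ has $\deg w\le2^{i+1}$ and $\Phi(gw)\ne0$. The children use disjoint sets of variables $Y_\ell$, so in Steps 2 and 3, respectively,
\[
\partial_{T_x\cup T'}F_v=\pm\tfrac12\,\partial_{T_x}F_x\cdot\partial_{T'}F_y
\qquad\text{and}\qquad
(\partial_{T'}F_v)^\omega=D_y\,(\partial_{T'}F_y)^\omega .
\]
In both cases $w$ is a multiple of $P_{T,\bs}(\partial_TF_v)^\omega$.

For the other two properties we use the following observation. There are at most four calls at a child $y$. For each of them, the data of the \emph{other} children determine whether it is made and what its input is. Conditionally on those data, the induction hypothesis applies to the call.

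\emph{Property (ii).} Suppose that the procedure fails. Then all calls in Steps 2 and 3 fail, and one of two cases occurs.

In the first case, both children of one side fail in Step 1. For a given side this has probability at most $p_{i-1}^2$. Given the data of that side, \eqref{eq:active} identifies a child $y$ on the other side that is called in Step 3. This call fails with conditional probability at most $p_{i-1}$. The case therefore has probability at most $2p_{i-1}^3$.

In the second case, Step 1 succeeds at some $x\in\{a,a'\}$ and some $y\in\{b,b'\}$. Let $x'$ and $y'$ be the other children on their respective sides. The three calls
\[
\Search(y,gw_x),\qquad\Search(y',gw_x),\qquad\Search(x',gw_y)
\]
are all made and all fail. Fix the pair $(x,y)$, and reveal the data in the order $x,y,y',x'$. The input of each of the three calls is known before the data of its own node are revealed, and its outcome is known right afterwards. So all three are made and fail with probability at most $p_{i-1}^3$. There are four pairs $(x,y)$. The two cases together have probability at most $6p_{i-1}^3=p_i$.

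\emph{Property (iii).} Let $\ell$ lie in the subtree of the child $y$. A returned value $\sigma_\ell$ is copied from one of the at most four calls at $y$. By the observation, each of these produces $\sigma$ at $\ell$ with probability at most $4^{i-1}/s$. A union bound completes the induction.
\done

We return to Lemma \ref{lem:amp}. For a nonempty set $T$ of leaves, call $\bs\in\Sigma^T$ a \emph{$T$-witness} for $\omega$ if some polynomial $m$ satisfies
\begin{equation}\label{eq:witness}
\deg(mP_{T,\bs})\le2d\qquad\text{and}\qquad\Phi\big(mP_{T,\bs}\,(\partial_TF)^\omega\big)\ne0 .
\end{equation}
This forces $|T|\le2d$. Let $\mathcal G_T$ be the event that there are $\rho$ $T$-witnesses, any two of which differ in every coordinate. Since $F$ is multilinear, $\partial_TF$ contains no variable $Y_\ell$ with $\ell\in T$. Hence condition \eqref{eq:witness} and the event $\mathcal G_T$ do not depend on the functions $\chi_\ell$ with $\ell\in T$.

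We next show that almost every seed lies in some $\mathcal G_T$. The input $g=1$ is legal for the root. By property (i), every output of $\Search(\text{root},1)$ provides a witness, because $mP_{T,\bs}$ divides the nonzero polynomial $w$ of degree at most $2d$. The recursion for $p_i$ gives $\sqrt6\,p_h=(\sqrt6/N)^{3^h}$. By Markov's inequality, for all but a $2p_h=O(N^{-3^h})$ fraction of the seeds, the procedure succeeds with probability at least $1/2$ over the orderings.

Fix such a seed. Some set $T$ is returned with probability at least $2^{-4^h-1}$. Suppose that fewer than $\rho$ $T$-witnesses have been selected so far. By property (iii), the output agrees with one of them in some coordinate with probability at most
\[
\rho\cdot4^h\cdot4^h/s=O(1/\lambda),
\]
which is below $2^{-4^h-1}$ for large $N$. So there is another $T$-witness that differs from all the selected ones in every coordinate. Repeating this selection shows that the seed lies in $\mathcal G_T$.

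It remains to bound, for a fixed $T$, the probability that $\mathcal G_T$ holds and $\Phi$ vanishes on $\mathcal W(\omega,\eta)$. Condition on all queries and on all $\chi_\ell$ with $\ell\notin T$, and suppose that $\mathcal G_T$ holds. Fix witnesses $\bs^1,\dots,\bs^\rho$ as in its definition, with polynomials $m_1,\dots,m_\rho$ as in \eqref{eq:witness}. Write
\[
F=\sum_{T'\subseteq T}F_{[T']}\prod_{\ell\in T'}Y_\ell ,
\]
where no $F_{[T']}$ contains a variable indexed by $T$. Then $F_{[T]}=\partial_TF$. The polynomial $(F^\omega-\eta Z)m_jP_{T,\bs^j}$ belongs to $\mathcal W(\omega,\eta)$. Applying the first rule in \eqref{eq:rules}, within degree $3d$, we obtain
\begin{equation}\label{eq:signs}
\Phi\big((F^\omega-\eta Z)m_jP_{T,\bs^j}\big)
=\sum_{T'\subseteq T}\Phi\big(F_{[T']}^\omega m_jP_{T,\bs^j}\big)\prod_{\ell\in T'}\chi_\ell(\sigma^j_\ell)-\eta\,\Phi\big(Zm_jP_{T,\bs^j}\big).
\end{equation}
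The right-hand side is a multilinear polynomial in the $|T|$ signs $\chi_\ell(\sigma_\ell^j)$. Its coefficients are fixed by the conditioning, and its top coefficient is nonzero by \eqref{eq:witness}. It is therefore nonzero for at least one of the $2^{|T|}$ sign patterns.

Different indices $j$ involve disjoint sets of signs. If all signs were independent and uniform, the $\rho$ expressions \eqref{eq:signs} would all vanish with probability at most $(1-2^{-|T|})^\rho$. By (F3) and the independence of the leaves, each joint pattern of the $\rho|T|$ signs has at most $2^{|T|}$ times its uniform probability. Thus the conditional probability that $\Phi$ vanishes on the test is at most
\[
2^{|T|}\big(1-2^{-|T|}\big)^\rho\le4^d\exp(-\rho/4^d)=4^d\exp(-3^h\lambda)\le4^dN^{-3^h}.
\]
We sum this bound over the fewer than $2^{4^h}$ sets $T$, and add the fraction $2p_h$ of exceptional seeds. The total is $O(N^{-3^h})$.
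\done

\subsection{Proof of Lemma \ref{lem:list}}

There are polynomially many tests and generators, and the bases are found by Gaussian elimination. The coefficients of $F$ are integer multiples of $2^{1-d}$, so the scaled generators have integer entries with $O(\lambda^3)$ bits. A basis has at most $J_0$ members, and $\xi\le N^{O(1)}$. Since $J_0\ge N$, the entries of the lists have $O(J_0\lambda)$ bits.

Suppose that the formula is satisfiable. Let $\bb^{(1)}$ and $\bb^{(-1)}$ be the vectors of values of all monomials at the honest points with $Z=1$ and $Z=-1$, for one fixed labeling. Both have first coordinate one. The polynomial $F^\omega$ has the same value $\zeta\in\{\pm1\}$ at the two points, and $\bb^{(\eta\zeta)}$ is orthogonal to $\mathcal W(\omega,\eta)$. In each pair, one member is therefore orthogonal to $\bb^{(1)}$ and the other to $\bb^{(-1)}$. Every list made of pairs is thus splittable.

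Suppose that the formula is unsatisfiable, and put $\delta=N^{1-3^h}$. Let $\mathcal V$ be a subspace that does not contain $\be_1$. Some linear functional $\Phi$ vanishes on $\mathcal V$ and has $\Phi(1)\ne0$. By Lemma \ref{lem:amp}, it vanishes on an $O(N^{-3^h})$ fraction of the tests. For every other test, $\Phi(\bw(\omega,\eta,\xi))$ is a nonzero polynomial in $\xi$ of degree below $J_0$, so it vanishes for at most an $N^{-3^h}$ fraction of the values $\xi$. For large $N$, the subspace $\mathcal V$ hence contains at most a $\delta$ fraction of the full list. This is the claim for the full list.

Let $I'=N^{O(1)}$ be the length of the full list. Its sublists span at most $(I'+1)^{J_0}$ different subspaces. Fix one that does not contain $\be_1$. It contains a member of at most a $2\delta$ fraction of the pairs. The probability that it contains a member of at least $b$ of the sampled pairs is at most
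\[
\big(2\delta N^{3^h-2}\big)^b=(2/N)^b\le2^{-b}.
\]
Take $b=\lceil J_0\log_2(I'+1)\rceil+3=O(J_0\lambda)$. By a union bound, the sampled list is $2b$-spanning with probability at least $7/8$. The slack over $3/4$ covers the error of simulating uniform draws with polynomially many random bits.
\done

\subsection{Proof of Lemma \ref{lem:reg}}

Let $\bb$ have $\beta_1=1$ and be orthogonal to one half of the list. For Type 1, $\bb\cdot\bx_i=1$ on that half. For Type 2, the coefficients $\beta_{j,r}=2^{r+G}\beta_j$ satisfy all equations of that half. This proves the first statement.

Now let the list be $B_0$-spanning. We show that for every coefficient vector, all but at most $B_0+J_0$ entities have squared error at least $1-1/I$. Since $|S|\le I$, this gives $c_S\ge|S|-B_0-J_0-1$.

We use the following consequence of Cramer's rule. If $\be_1$ or a member of the list lies in the span of a sublist, then it is a linear combination of that sublist in which the absolute values of the coefficients sum to at most $R_0$. To see this, pass to an independent sublist and a nonsingular square submatrix. There are at most $J_0$ coefficients, and each is a ratio of integer determinants whose numerator is at most $J_0!\,2^{G_0J_0}$ in absolute value.

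\emph{Type 1.} Fix $\bb$, and let $S_0=\{i:|\bb\cdot\bx_i|\le2\}$. Entities outside $S_0$ have squared error above one, so we may assume that $|S_0|>B_0$. For $i\in S_0$,
\[
|\bb\cdot\bw_i|\le(2+|\beta_1|)\Lambda^{-i}.
\]
The vectors indexed by $S_0$ span $\be_1$, and hence $|\beta_1|\le R_0(2+|\beta_1|)/\Lambda\le(2+|\beta_1|)/12$. This gives first $|\beta_1|\le1$ and then $|\beta_1|\le3R_0/\Lambda$.

Call $i\in S_0$ exceptional if $\bw_i$ is not in the span of $\{\bw_j:j\in S_0,\ j>i\}$. The vectors with exceptional indices are linearly independent, so there are at most $J_0$ of them. Every other $i\in S_0$ has $|\bb\cdot\bw_i|\le3R_0\Lambda^{-i-1}$, and therefore
\[
|\bb\cdot\bx_i|\le6R_0/\Lambda=1/(2I).
\]
Its squared error is at least $(1-1/(2I))^2\ge1-1/I$.

\emph{Type 2.} Fix the coefficients $\beta_{j,r}$, and let $S_0$ be the set of entities with squared error below one. Again we may assume that $|S_0|>B_0$. Because of the $16I^2$ copies, an entity in $S_0$ violates each equation in \eqref{eq:type2} by at most $\kappa=1/(4I)$. The doubling equations give $|\beta_{j,r}-2^r\beta_{j,0}|\le(2^r-1)\kappa$ for $r\ge0$. The last equation of \eqref{eq:type2} then gives
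\[
\Big|\sum_jw_{ij}\beta_{j,0}\Big|\le\kappa+J_0(2^{G_0}-1)\kappa\le J_02^{G_0}\kappa\qquad(i\in S_0).
\]
The vectors indexed by $S_0$ span $\be_1$, so $|\beta_{1,0}|\le R_0J_02^{G_0}\kappa\le2^G\kappa$. Using $|\beta_{1,r}|\le(|\beta_{1,r+1}|+\kappa)/2$ for $r=-1,\dots,-G$, we find
\[
|\beta_{1,-G}|\le2^{-G}|\beta_{1,0}|+\kappa\le1/(2I).
\]
Every entity contains the equation $\beta_{1,-G}=1$, and so every entity has squared error at least $1-1/I$.
\done

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Since $c_0$ does not depend on $h$, we can fix $h$ such that
\[
3^h-2\ge13\,c_0\,2^h\max\{C,1/\varepsilon\}.
\]
Run Algorithm \ref{alg:red} with either type of entities. We have $G_0=O(J_0\lambda)$ and $G=O(J_0^2\lambda)$. By \eqref{eq:J0}, both types have
\[
J\le J_0^4\le N^{12c_02^h}
\]
for large $N$. Both lists have even length $I\ge2N^{3^h-2}$, so $I>2J+2$. By Lemmas \ref{lem:list} and \ref{lem:reg}, a satisfiable formula always gives a Yes instance. Now let the formula be unsatisfiable.

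For part (a) we use the full list, which is built deterministically and has $I\ge2J_0N^{3^h}$. The two lemmas give $c_S\ge|S|-B$ for all $S$, with
\[
B=N^{1-3^h}I+J_0+1\le N^{2-3^h}I\le I/J^C .
\]
For part (b) we use the sampled list, which has $I=2N^{3^h-2}$. With probability at least $3/4$, the same inequality for $c_S$ holds with
\[
B=O(J_0\lambda)\le J_0^2\le N^{6c_02^h}\le I^\varepsilon .
\]
In both cases we obtain a No instance.
\done

\subsection{Proof of Corollary \ref{cor} and Theorem \ref{thm:pricing}}\label{app:cor}

A polynomial time algorithm for Gap-CLR$(I/J^C)$ gives $\mathrm P=\mathrm{NP}$. A polynomial time algorithm for Gap-CLR$(I^\varepsilon)$ puts 3SAT in coRP, because the reduction never errs on satisfiable formulas. This gives $\mathrm{NP}=\mathrm{ZPP}$.

For Corollary \ref{cor}, apply Theorem \ref{thm:main} with $C+1$ and $\varepsilon/2$. On a No instance, every partition with the permitted number $K$ of clusters has SSE at least $I-KB$. This is at least $(1-1/J)I$ in part (a), and at least $(1-I^{-\varepsilon/2})I$ in part (b). The SSE of a given partition can be computed exactly in polynomial time from the normal equations. Running the supposed algorithm up to its time bound and checking its output would therefore solve the gap problem.

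For Theorem \ref{thm:pricing}, first let all $\pi_i=1/2$, and take $B=I/J<I/4$. The value \eqref{eq:pricing} is at least $I/4$ on a Yes instance, by the choice $S=C_1$. On a No instance it is at most $B-I/4<0$. Next let all $\pi_i=1$. The value is nonnegative because $c_S\le|S|$. It is at least $I/2$ on a Yes instance and at most $B$ on a No instance. Applying Theorem \ref{thm:main} with $C+1$ and $\varepsilon/2$, the ratio $I/(2B)$ exceeds $J^C$ and $I^{1-\varepsilon}$, respectively, for large $N$.
\done

\end{document}
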